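\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dt}{\mathrm{det}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\all}{\Lambda^{\rm all}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title[Randomized search for a maximizer]{The gain of randomization in the search for a maximizer\\ under quadratic oversampling}
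\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the search for a near-maximizer of a function from a convex and symmetric class, using function values. We compare randomized algorithms with $n$ queries and deterministic algorithms with $m$ queries. For polynomially bounded $m\ge n^2$ we show that the largest possible ratio of the two minimal errors is $n^{3/2}$, up to logarithmic factors. Krieg had shown that it lies between $n/\log n$ and $n^2$. The upper bound also holds against randomized algorithms with arbitrary linear measurements, while the matching example uses that the deterministic algorithm has only function values. For $9n\le m\le n^2$ we obtain the upper bound $n^{5/2}/\sqrt m$, and for computing the optimal value with $m\ge n^{3/2}$ the upper bound $n^{7/4}$, again up to logarithms; we do not show that these two bounds are sharp. For unit balls of reproducing kernel Hilbert spaces and polynomially bounded $m$, the sharp exponents are $1/2$ for the maximizer if $m\ge n^2$, and $1$ for the optimal value if $m\ge n^{3/2}$.
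\end{abstract}

\maketitle

\section{Introduction and results}

Let $B(D)$ be the space of bounded real functions on a set $D$, and let $F\subset B(D)$ be nonempty, convex and symmetric. Global optimization on $F$ comes in two forms. The problem $S$ asks for the number $S(f):=\sup_{x\in D}f(x)$. The problem $\OPT$ asks for a point $\hat x\in D$ with a small residual $S(f)-f(\hat x)$. For $T\in\{S,\OPT\}$, let $e_n^{\dt}(T,F)$ and $e_n^{\ran}(T,F)$ be the smallest worst-case errors of deterministic and of randomized algorithms with $n$ adaptively chosen function values. See \cite{NY,No88} for background. Logarithms are natural, and $c,C,n_0$ are positive absolute constants that may change from line to line.

Krieg~\cite{Kr26} proved the first general bound on the gain of randomization: for both problems, $e_m^{\dt}\le Cn^2e_n^{\ran}$ if $m\ge9n$ and $n\ge50$. For $S$ he found classes with a gain of order $n^{3/2}/\log n$, however large $m$ is, and he proposed $3/2$ as the correct exponent. Less was known about $\OPT$. There his examples, which rest on an algorithm of Kunsch and Wnuk~\cite{KW}, give a gain of order $n/\log n$ when $m$ is polynomial in $n$. This does not exceed the gain of order $n$ that limits linear problems \cite{KNU,Ul26}, and \cite[Open Problem~7.4]{Kr26} asks for the maximal gain for $\OPT$.

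We determine this gain, up to logarithms, for all polynomially bounded $m\ge n^2$. Here is the upper bound.

\begin{theorem}\label{thm:upper}
Let $F\subset B(D)$ be nonempty, convex and symmetric. For all $n\ge n_0$ and $m\ge n^2$,
\[
 e_m^{\dt}(\OPT,F)\;\le\;C\,n^{3/2}\,(\log n)^6\;e_n^{\ran}(\OPT,F).
\]
\end{theorem}

No further polynomial increase of $m$ lowers the exponent.

\begin{theorem}\label{thm:lower}
For all $m,n\in\N$ there are a set $D$ and a nonempty, bounded, convex and symmetric class $F\subset B(D)$ with
\[
 e_m^{\dt}(\OPT,F)\ge\frac12\qquad\text{and}\qquad e_n^{\ran}(\OPT,F)\le C\,\frac{(\log(m+n))^9}{n^{3/2}} .
\]
\end{theorem}

Thus the maximal ratio $e_m^{\dt}(\OPT,F)/e_n^{\ran}(\OPT,F)$ is $n^{3/2+o(1)}$ in the whole range $n^2\le m\le\exp(n^{o(1)})$.

Theorem~\ref{thm:upper} is the endpoint of a family of bounds. They show that, for both problems, the exponent drops below two as soon as $m\ge n^{1+\delta}$ for some $\delta>0$. The symbol $\all$ means that the randomized algorithm may use arbitrary linear measurements.

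\begin{theorem}\label{thm:trade}
Let $F\subset B(D)$ be nonempty, convex and symmetric. For all $n\ge n_0$ and $m\ge9n$,
\begin{align*}
 e_m^{\dt}(\OPT,F)&\le C\,(\log n)^6\,\max\Bigl\{\frac{n^{5/2}}{\sqrt m},\,n^{3/2}\Bigr\}\;e_n^{\ran}(\OPT,F,\all),\\
 e_m^{\dt}(S,F)&\le C\,(\log n)^6\,\max\Bigl\{\frac{n^{5/2}}{\sqrt m},\,n^{7/4}\Bigr\}\;e_n^{\ran}(S,F,\all).
\end{align*}
\end{theorem}

For Hilbert spaces the method gives sharp exponents for both problems, and they are different.

\begin{theorem}\label{thm:hilbert}
Let $F$ be the unit ball of a reproducing kernel Hilbert space with a bounded kernel, and let $n\ge n_0$. Then
\begin{align*}
 e_m^{\dt}(\OPT,F)&\le C\,\sqrt n\,(\log n)^6\;e_n^{\ran}(\OPT,F,\all)&&\text{for }m\ge n^2,\\
 e_m^{\dt}(S,F)&\le C\,n\,(\log n)^6\;e_n^{\ran}(S,F,\all)&&\text{for }m\ge n^{3/2}.
\end{align*}
Conversely, for all $m,n\in\N$ there is such a ball on which $e_m^{\dt}/e_n^{\ran}$ is at least $c\sqrt{n/\log(m+n)}$ for $\OPT$, and one on which it is at least $cn/\log(m+n)$ for $S$.
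\end{theorem}

The exponent $3/2$ arises as follows; we ignore logarithms. If $m$ deterministic queries leave an error of order one, then $F$ contains $m$ independent peaks. A random combination of them has peaks of height $1/m$. One of these can be raised to the height $(mn)^{-1/2}$ without being noticed by $n$ randomized queries. So an accurate algorithm can exist only if the supremum of the combination is at least that large for some other reason. We show that such a supremum cannot be attained with a relative error below $m/n^2$. At $m=n^2$ the product of the two bounds is $n^{-3/2}$.

The class in Theorem~\ref{thm:lower} follows the same picture. It contains a norm that dominates all peaks which are too small to be found, and that a randomized algorithm can maximize. The points at which this norm is attained would reveal the peaks to a deterministic algorithm. We therefore add a perturbation that can erase the information at any $m$ of these points. A randomized algorithm learns the perturbation well enough by sampling.

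\subsection*{Remarks}
(1) \emph{Bernstein widths.} The route to the exponent $3/2$ suggested in \cite{Kr26} is Conjecture~1.4 of that paper, which states that $e_n^{\ran}(S,F)\ge c\,n^{-1/2}b_{Cn}(F)$ for the Bernstein widths $b_j(F)$. This route is not available. The functions $(u,v)\mapsto\ip u{Av}$ on pairs of unit vectors, with $A\in\R^{r\times r}$ of spectral norm at most one, form a class with $b_j=1$ for $j<r^2$. The Lanczos method with a random start, applied to $A^\top A$, has an error of order at most $(\log r)^2/q^2$ after $q$ steps \cite{KWo92}, and a step costs $2r$ function values. For $n$ a fixed small multiple of $r^2$ this error is $O((\log n)^2/n)$.

(2) \emph{Rates.} The classes in Theorem~\ref{thm:lower} depend on $m$ and $n$. For a single class, Theorem~\ref{thm:upper} shows that a randomized rate $n^{-\alpha}$ for $\OPT$ with $\alpha>3/2$ implies the deterministic rate $m^{-(2\alpha-3)/4}$, up to logarithms. This improves on the consequence of \cite{Kr26} for $\alpha<5/2$.

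(3) \emph{Scope of the example.} Theorem~\ref{thm:lower} uses that the deterministic algorithm is restricted to function values. The class contains functions that are modified at finitely many points of a continuum, and it is not closed under pointwise limits.

\subsection*{Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:gauss} gives lower bounds for the estimation of a norm, from which Section~\ref{sec:det} derives the upper bounds on the gain. The examples are in Section~\ref{sec:example}, which does not depend on Sections~\ref{sec:gauss} and~\ref{sec:det}. Section~\ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Algorithms and errors}
We use the model of \cite[Sections~2 and~6]{Kr26}. A deterministic algorithm chooses each query, and finally its output, as a function of the values seen so far. A randomized algorithm is a family of deterministic ones, indexed by a random seed. Its error is the supremum over $f\in F$ of the expected error. On every finite-dimensional subspace spanned by elements of $F$, its queries and its output must depend measurably on the seed and the observed values. Inequalities between errors are read in $[0,\infty]$.

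The radius of information is
\[
 \rho_m(F):=\inf_{x_1,\dots,x_m\in D}\ \sup\bigl\{\norm f_\infty\colon f\in F,\ f(x_1)=\dots=f(x_m)=0\bigr\}.
\]
We use two known facts. For $T\in\{S,\OPT\}$,
\begin{equation}\label{eq:rho}
 \tfrac12\,\rho_m(F)\le e_m^{\dt}(T,F)\le2\,\rho_m(F),
\end{equation}
see \cite{Wa84,No88} and \cite[Propositions~2.2 and~6.1]{Kr26}. Moreover,
\begin{equation}\label{eq:krieg}
 \rho_{9n}(F)\le C\,n^2\,e_n^{\ran}(T,F,\all)\qquad\text{for }n\ge50 .
\end{equation}
For $S$ this follows from \cite[Theorem~1.3]{Kr26}. An algorithm for $\OPT$ becomes one for $S$ by evaluating $f$ at its output.

\subsection{Gaussian inputs}
Let $E$ be a Euclidean space of dimension $N$ with norm $\abs\cdot$. For a subspace $W\subset E$, let $G_W$ be a standard Gaussian vector in $W$ and let $\gamma_W$ be its law. We write $G:=G_E$ and $\gamma:=\gamma_E$. Recall that $\P(\abs{G_W}>2\sqrt N)\le e^{-N/2}$.

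Consider a deterministic measurable algorithm with $n<N$ linear measurements on $E$. By Gram--Schmidt we may take the measurement vectors orthonormal along every path. The inputs that produce the values $y\in\R^n$ form a \emph{fibre} $a+W$, where $W$ has codimension $n$, $a\perp W$ and $\abs a=\abs y$. If the input has a density, then its conditional law given $y$ has the same density on the fibre, up to normalization \cite[Lemma~4.1]{Kr26}. In particular, for the input $\lambda G$ the observed values are independent $N(0,\lambda^2)$ variables, and given these the input has the law of $a+\lambda G_W$.

For $1\le\lambda^2<2$, the density of $N(0,\lambda^2)^{\otimes n}$ with respect to $N(0,1)^{\otimes n}$ has the second moment
\begin{equation}\label{eq:chi}
 \chi_n(\lambda):=\bigl(1-(\lambda^2-1)^2\bigr)^{-n/2}.
\end{equation}
By the Cauchy--Schwarz inequality, an event with probability $q$ under $N(0,1)^{\otimes n}$ has probability at most $\sqrt{q\,\chi_n(\lambda)}$ under $N(0,\lambda^2)^{\otimes n}$.

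For a norm $p$ on $E$ put $\mu(W):=\E\,p(G_W)$. Convexity and symmetry give
\begin{equation}\label{eq:basic}
 \mu(W)\le\mu(E),\qquad \E\,p(a+G_W)\ge\mu(W),\qquad p(w)\le2\,\mu(W)\,\abs w
\end{equation}
for all $a\in E$ and $w\in W$.

\section{Lower bounds for the estimation of a norm}\label{sec:gauss}

Let $p$ be a norm on $E$ and $\mu:=\mu(E)$. An \emph{$(n,\eps,\eta)$-estimator} is a randomized algorithm $A$ on $E$ with $n$ linear measurements such that
\[
 \P\bigl(\abs{A(x)-p(x)}>\eps\bigr)\le\eta\qquad\text{whenever }\abs x\le6\sqrt N .
\]
It is \emph{one-sided} if $A(x)\le p(x)$ for all $x\in E$ and all seeds. Algorithms for $\OPT$ lead to one-sided estimators.

\subsection{Hidden peaks}
The first lemma is a standard argument in adaptive sensing, compare Arias-Castro, Cand\`es and Davenport~\cite{ACD}.

\begin{lemma}\label{lem:peak}
Let $N\ge6$ and $n<N$, and let $v_1,\dots,v_k\in E$ be orthonormal with $p(v_i)\ge\sigma$. If there is an $(n,\eps,\frac1{20})$-estimator, then $\sigma\sqrt{k/n}\le40\mu+4\eps$.
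\end{lemma}

\begin{proof}
Put $\theta:=\frac12\sqrt{k/n}$. Let $P_0$ and $P_i$ be the joint laws of the seed and the observed values for the inputs $G$ and $G+\theta v_i$. If $q_1,\dots,q_n$ are the orthonormal measurement vectors, the chain rule for relative entropy gives
\[
 \frac1k\sum_{i\le k}\mathrm{KL}(P_0\,\|\,P_i)=\frac{\theta^2}{2k}\,\E_{P_0}\sum_{t\le n}\sum_{i\le k}\ip{q_t}{v_i}^2\le\frac18 .
\]
By Pinsker's inequality, some $P_i$ has total variation distance at most $\frac14$ from $P_0$. We have $p(G)\le10\mu$ with probability at least $0.9$. Hence the output is at most $10\mu+\eps$ with $P_0$-probability at least $0.8$, and it is at least $\theta\sigma-10\mu-\eps$ with $P_i$-probability at least $0.8$. These two events must intersect.
\end{proof}

\subsection{Stable norms}
We call $p$ \emph{$d$-stable} if $\mu(W)\ge(1-j/d)\,\mu$ for every $j$ and every subspace $W\subset E$ of codimension $j$. Inequalities of this kind were used by Kunsch~\cite{Ku17} for linear problems.

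\begin{proposition}\label{prop:main}
There are absolute constants $c,K,N_0>0$ with the following property. Let $N\ge N_0$ and $8\le4n\le d\le N$. Suppose that $p$ is $d$-stable and has an $(n,\eps,N^{-K})$-estimator.
\begin{enumerate}
\item[(a)] Then $\eps\ge c\,\mu\,\min\{d/n^2,\,n^{-1/2}\}$.
\item[(b)] If the estimator is one-sided, then $\eps\ge c\,\mu\,\min\{d/n^2,\,1\}$.
\end{enumerate}
\end{proposition}

In both proofs we normalize $\mu=1$ and put $\eta:=N^{-K}$. A quantity is \emph{negligible} if it is at most $CN^{C}\eta^{c}$ with constants that do not depend on $K$. We choose $K$ so large that the finitely many negligible quantities below are smaller than the required powers of $1/N$. Then we choose $N_0$ with $e^{-N/2}\le\eta$.

For (a) we tilt the Gaussian measure towards small values of $p$. An accurate estimator forces the tilt to act almost only on the $n$ measured directions. This requires a large relative entropy, whereas stability allows only a small one. Step~1 is a Gaussian relative of the volume growth argument in \cite[Section~4]{Kr26}.

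\begin{proof}[Proof of Proposition~\ref{prop:main}(a)]
Since $\eps$ may be increased, it suffices to find a contradiction for $\eps=\frac1{200}\min\{d/n^2,n^{-1/2}\}$. Note that $1/\eps\le200N$. Let $\pi$ be the probability measure proportional to $e^{-p/\eps}\gamma$, and let $M:=\E_\pi p$. The weight $e^{-p/\eps}$ decreases along rays, so $\pi(\abs x>2\sqrt N)\le\eta$. Hence we can fix a seed for which the event
\[
 \abs x>2\sqrt N\quad\text{or}\quad\abs{A(x)-p(x)}>\eps
\]
has $\pi$-measure at most $2\eta$. Let $\pi_y$ be the conditional law on the fibre of $y$. Call $y$ \emph{good} if this event has $\pi_y$-measure at most $\sqrt\eta$. Then $y$ is good with probability at least $1-2\sqrt\eta$.

In Steps~1 and~2 we fix a good $y$, with fibre $a+W$ and output $s-\eps$. Then $\abs a\le2\sqrt N$ and $s\ge0$, and $s-2\eps\le p\le s$ with $\pi_y$-probability at least $1-\sqrt\eta$.

\smallskip
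\emph{Step 1: the norm is at most $s$ on almost all of the fibre.} Let $\Theta(t):=\P(p(a+G_W)\le t)$, so that $\Theta(s)>0$. The weight varies by a factor of at most $e^3$ on $\{s-2\eps\le p\le s+\eps\}$. Therefore
\[
 \frac{\Theta(s+\eps)-\Theta(s)}{\Theta(s)}\le e^3\,\frac{\pi_y(s<p\le s+\eps)}{\pi_y(s-2\eps\le p\le s)}\le2e^3\sqrt\eta .
\]
The function $\Theta$ is log-concave by Pr\'ekopa's theorem \cite{Pr73}, since $p$ is convex. Hence $\Theta(s+t)\le\Theta(s)\exp(2e^3\sqrt\eta\,t/\eps)$ for $t\ge\eps$. For $t=\eta^{-1/4}$, Markov's inequality and \eqref{eq:basic} give $\Theta(s+t)\ge1-5\sqrt N\eta^{1/4}$. So $1-\Theta(s)$ is negligible.

This has two consequences. First, on $\{p\ge s-2\eps\}$ the density of $\pi_y$ with respect to the law of $a+G_W$ is at most $e^2/\Theta(s)\le2e^2$. Second, since $\E\,p(a+G_W)^2\le20N$, stability and the Cauchy--Schwarz inequality give
\[
 1-n/d\le\mu(W)\le\E\,p(a+G_W)\le s+\eps .
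\]
Thus $\E_{\pi_y}p\ge(1-\sqrt\eta)(1-n/d-3\eps)$. Averaging over the good $y$ yields
\begin{equation}\label{eq:M}
 M\ge1-n/d-4\eps\ge\tfrac12 .
\end{equation}

\smallskip
\emph{Step 2: the unmeasured part is hardly compressed.} Let $\lambda:=1+1/(3\sqrt n)$, so that $\chi_n(\lambda)\le2$. Run the estimator with a fresh seed on $a+G_W$. By Step~1, its output exceeds $s+\eps$ with negligible probability. We regard it as an algorithm on $W$ and apply \eqref{eq:chi}. This shows the same for the input $a+\lambda G_W$, which has length at most $6\sqrt N$ with probability at least $1-\eta$. Hence $\P(p(a+\lambda G_W)>s+2\eps)$ is negligible. By the density bound of Step~1,
\begin{equation}\label{eq:flat}
 p(a+\lambda w)-p(a+w)\le4\eps
\end{equation}
for all $a+w$ outside a set of negligible $\pi_y$-measure.

Let $\phi(w):=p(a+w)$ for $w\in W$. Integration by parts on $W$ gives
\[
 N-n=\E_{\pi_y}\abs w^2+\eps^{-1}\,\E_{\pi_y}\ip{\nabla\phi(w)}w .
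\]
By convexity, $\ip{\nabla\phi(w)}w\le12\sqrt n\,\eps$ where \eqref{eq:flat} holds, and $\ip{\nabla\phi(w)}w\le2\abs w$ almost everywhere. If $\E_{\pi_y}\abs w^2\le N$, the exceptional set contributes a negligible amount by the Cauchy--Schwarz inequality. So in all cases $\E_{\pi_y}\abs w^2\ge N-n-13\sqrt n$. Averaging gives $\E_\pi\abs w^2\ge N-n-14\sqrt n$.

\smallskip
\emph{Step 3: relative entropy.} Integration by parts on $E$ and the homogeneity of $p$ give $\E_\pi\abs x^2=N-M/\eps$. Since $\abs x^2=\abs y^2+\abs w^2$, we obtain
\[
 \Delta:=n-\E_\pi\abs y^2\ge M/\eps-14\sqrt n\ge1/(4\eps).
\]
Under $\gamma$ the vector $y$ is standard Gaussian, so $\E_\gamma\exp(t(n-\abs y^2))\le\exp(nt^2)$ for $t\ge0$. The variational formula for relative entropy, with $t=\Delta/(2n)$, gives $\mathrm{KL}(\pi\,\|\,\gamma)\ge\Delta^2/(4n)$. On the other hand, by Jensen's inequality and \eqref{eq:M},
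\[
 \mathrm{KL}(\pi\,\|\,\gamma)=-\frac M\eps-\log\E_\gamma e^{-p/\eps}\le\frac{1-M}\eps\le\frac n{d\eps}+4 .
\]
Together these give $1\le64\,\eps n^2/d+256\,n\eps^2<1$, a contradiction.
\end{proof}

For (b), the probability that $j$ independent runs all fail decreases exponentially in $j$. We show that one-sidedness forces the upper tail of $p$ on the remaining fibre to be heavier than this.

\begin{proof}[Proof of Proposition~\ref{prop:main}(b)]
For $d\le40n^{3/2}$ the claim follows from (a). Let $d>40n^{3/2}$. We derive a contradiction for $\eps=\frac1{40}\min\{d/n^2,1\}$. Put $j:=\lfloor\eps d/n\rfloor$ and $\lambda:=1+8\eps$. Then $j\ge1$, $\eps^2n\le j$, $1/\eps\le N$ and $\chi_n(\lambda)\le\exp(324\,\eps^2n)\le e^{324j}$.

\smallskip
\emph{Step 1: a heavy upper tail.} We claim that every subspace $W$ of codimension $jn$ satisfies
\begin{equation}\label{eq:tail}
 \P\bigl(p(G_W)\ge1+4\eps,\ \abs{G_W}\le3\sqrt N\bigr)\ge\Bigl(\frac{\eps^2}{8N}\Bigr)^2e^{-324j}.
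\end{equation}
By stability $\E\,p(G_W)\ge1-\eps$, and $\E\,p(G_W)^2\le4N$. Hence $p(G_W)\ge1-2\eps$ with probability at least $\eps^2/(4N)$. So there is a seed for which
\[
 \P\bigl(A(G_W)\ge1-3\eps,\ \abs{G_W}\le2\sqrt N\bigr)\ge\eps^2/(8N).
\]
Write $G_W=a'+w'$, where $a'$ is the part measured by this deterministic algorithm on $W$. The output is constant on fibres and never exceeds $p$. On the event above we therefore have $\abs{\lambda a'+w'}\le3\sqrt N$ and
\[
 p(\lambda a'+w')=\lambda\,p(a'+w'/\lambda)\ge\lambda(1-3\eps)\ge1+4\eps .
\]
Now consider the algorithm $w\mapsto A(w/\lambda)$. The vectors $\lambda a'+w'$ and $G_W$ have the same conditional laws on its fibres. Their observed values have the laws $N(0,\lambda^2)^{\otimes n}$ and $N(0,1)^{\otimes n}$. So the density of $\lambda a'+w'$ with respect to $\gamma_W$ has the second moment $\chi_n(\lambda)$, and \eqref{eq:tail} follows.

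\smallskip
\emph{Step 2: repeated runs.} Run the estimator $j$ times on $G$, with independent seeds, and let $a+W$ be the resulting fibre. All $j$ outputs are at most $p(a)$. Since $a$ is a conditional mean of $G$, we have $\E\,p(a)\le1$. Hence $p(a)\le1+\eps$ and $\abs a\le2\sqrt N$ with probability at least $\eps/4$.

Given the fibre, $G-a$ has the law $\gamma_W$, and $\max\{p(a+w),p(a-w)\}\ge p(w)$. By \eqref{eq:tail}, with probability at least $\frac\eps8(\frac{\eps^2}{8N})^2e^{-324j}$ we have $\abs G\le5\sqrt N$ while all outputs are at most $p(G)-3\eps$. But, conditioning on $G$, this event has probability at most $N^{-Kj}$. For large $K$ this is a contradiction.
\end{proof}

\section{Deterministic algorithms with oversampling}\label{sec:det}

We first turn a large radius of information into a stable norm with many peaks. Triangular systems of function values are a classical tool, see \cite{KU26} and \cite[Section~3]{Kr26}.

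\begin{lemma}\label{lem:space}
Let $F$ be nonempty, convex and symmetric, let $m\ge n_0$ and $0<\rho<\rho_m(F)$. Put $N_1:=\lceil m/\log m\rceil$ and $d:=N_1/(8\log m)$. There are a linear map $\xi\mapsto f_\xi$ from $\R^m$ to the span of $F$ and a subspace $E\subset\R^m$ with $\dim E\ge\frac34N_1$ such that:
\begin{enumerate}
\item[(a)] $p(\xi):=\norm{f_\xi}_\infty$ is a $d$-stable norm on $E$.
\item[(b)] $E$ contains at least $N_1/2$ orthonormal vectors $v$ with $p(v)\ge\sigma:=\rho/(60\sqrt{\log m})$.
\item[(c)] $f_\xi\in F$ if $\abs\xi\le m^{-1/2}$. In the setting of Theorem~\ref{thm:hilbert} this holds if $\abs\xi\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the definition of $\rho_m(F)$, and by scaling down, we can choose inductively $g_j\in F$ and $x_j\in D$, $j\le m$, with
\[
 g_j(x_i)=0\ \text{ for }i<j,\qquad\norm{g_j}_\infty=\rho,\qquad\abs{g_j(x_j)}\ge\rho/2 .
\]
In the Hilbert case the $g_j$ can be taken orthogonal. Indeed, let $\mathcal H_j$ be the subspace of functions vanishing at $x_1,\dots,x_{j-1}$, and let $P_j(x)$ be the norm of the evaluation at $x$ on $\mathcal H_j$. Choose $x_j$ with $P_j(x_j)\ge\max\{\rho,\frac12\sup P_j\}$, and let $g_j$ be the appropriate multiple of the representer of this evaluation in $\mathcal H_j$. It is orthogonal to $\mathcal H_{j+1}$. With $f_\xi:=\sum_j\xi_jg_j$ we obtain (c) in both cases.

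The matrix $R:=[g_j(x_i)]$ is triangular, so $\abs{\det R}\ge(\rho/2)^m$. Its singular values are at most $m\rho$. Since $m^{N_1-1}\le e^m$, its $N_1$-th largest singular value $s$ satisfies $(s/\rho)^{m-N_1+1}\ge(2e)^{-m}$, and hence $s\ge\rho/30$. So there is a subspace $E_1$ of dimension $N_1$ on which $\abs{R\xi}\ge\rho\abs\xi/30$.

Let $W\subset E_1$ have dimension at least $N_1/4$. The squared lengths of the projections of the $m$ rows of $R$ onto $W$ add up to at least $N_1\rho^2/3600$. So one of these projections has length at least $\sigma$. As $p(\xi)\ge\norm{R\xi}_\infty$, the space $W$ contains a unit vector $v$ with $p(v)\ge\sigma$. In particular, $\rho/m\le\sigma/2\le\mu(W)\le\rho m$.

Among the subspaces of $E_1$ of codimension at most $N_1/2$, let $E$ minimize $\exp(\operatorname{codim}(E)/d)\,\mu(E)$. Comparison with $E_1$ gives $\operatorname{codim}E\le2d\log m=N_1/4$. Hence every $W\subset E$ of codimension $j\le d$ in $E$ is a competitor, and $\mu(W)\ge e^{-j/d}\mu(E)$. This proves (a). For (b), choose unit vectors with $p(v)\ge\sigma$ one after the other, each orthogonal to the previous ones.
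\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:trade} and of the upper bounds in Theorem~\ref{thm:hilbert}]
By \eqref{eq:rho} it is enough to bound $\rho_m(F)$. As this number is nonincreasing in $m$, we may assume $m\le n^2$ if $T=\OPT$, and $m\le n^{3/2}$ if $T=S$. Put $L:=\log m\le2\log n$. Let $C_1$ be a large absolute constant. If $m<C_1nL^3$, then Theorem~\ref{thm:trade} follows from \eqref{eq:krieg}. This case does not occur in Theorem~\ref{thm:hilbert} for $n\ge n_0$. So let $m\ge C_1nL^3$.

Let $0<\rho<\rho_m(F)$, apply Lemma~\ref{lem:space}, and put $N:=\dim E$. Let $\Lambda:=6m$, or $\Lambda:=6\sqrt m$ in the Hilbert case. Then $\pm f_\xi/\Lambda\in F$ for $\abs\xi\le6\sqrt N$.

Take a randomized algorithm for $T$ with $n$ linear measurements and error at most $\delta>0$. One run has an error of at most $4\delta$ with probability at least $\frac34$. Run it $O(L)$ times on each of $f_\xi/\Lambda$ and $-f_\xi/\Lambda$. For $T=S$, return $\Lambda$ times the larger of the two medians. For $T=\OPT$, evaluate $f_\xi$ at all points obtained and return the largest absolute value. This gives an $(n',4\Lambda\delta,N^{-K})$-estimator for $p$ with $n\le n'\le CnL$, which is one-sided for $T=\OPT$.

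For large $C_1$ we have $4n'\le d$. Also $d\le(n')^2$, and $d\le(n')^{3/2}$ for $T=S$. So Proposition~\ref{prop:main} gives $\mu(E)\le C\Lambda\delta(n')^2/d$ in both cases. By Lemma~\ref{lem:peak},
\[
 \sigma\sqrt{\frac{N_1}{2n'}}\le C\Lambda\delta\,\frac{(n')^2}d,\qquad\text{and hence}\qquad\rho\le C\,L^{11/2}\,\Lambda\,\frac{n^{5/2}}{m^{3/2}}\,\delta .
\]
Inserting the two values of $\Lambda$ proves the claims.
\end{proof}

\section{A class with a gain of order $n^{3/2}$ for the maximizer}\label{sec:example}

We now prove Theorem~\ref{thm:lower}. Two ideas come from \cite{Kr26}: to cover small coordinates by a second norm (Section~5 there), and to maximize a block norm by estimating all blocks and reading only one (Proposition~6.3 there).

Put $L:=\log(m+n)$ and $k:=\lfloor c_0n/L^3\rfloor$, with a small absolute constant $c_0$. We may assume $k\ge C_0L^3$ with a large absolute constant $C_0$. Otherwise the randomized bound holds for every class with $\norm f_\infty\le1$, and we take the unit ball of $\ell_1^{m+1}$, viewed as functions on $m+1$ points. In this section $d:=mk+1$, so that $\log d\le3L$.

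\subsection{A block norm with few ties}
Let $J$ be the integer with $2^{J-1}\le k<2^J$. We consider \emph{blocks} $b=1,\dots,2^J-1$. The \emph{level} of $b$ is $\lfloor\log_2b\rfloor$. A block of level $l$ has the weight $w_b:=(1+1/J)^{J-1-l}\in[1,3]$. Let $\kappa:=1/(20J)$.

\begin{lemma}\label{lem:matrices}
There are matrices $H_b\in\R^{k\times d}$ and a number $1\le\Gamma\le C\sqrt L$ such that, for all nonempty sets $I$ of blocks and all $\xi\in\R^d$,
\begin{equation}\label{eq:rip}
 \biggl|\Bigl(\frac1{\abs I}\sum_{b\in I}\abs{H_b\xi}^2\Bigr)^{1/2}-\abs\xi\biggr|\le\kappa\abs\xi+\frac{\Gamma\norm\xi_1}{\sqrt{k\abs I}} .
\end{equation}
\end{lemma}

\begin{proof}
We use the matrix deviation inequality \cite{LMPV}. If $A$ is a standard Gaussian $r\times d$ matrix and $U\subset\R^d$ is bounded and symmetric, then with probability at least $1-2e^{-u^2}$,
\[
 \sup_{\xi\in U}\bigl|\abs{A\xi}-\sqrt r\abs\xi\bigr|\le C\Bigl(\E\sup_{\xi\in U}\ip{G_{\R^d}}\xi+u\sup_{\xi\in U}\abs\xi\Bigr).
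\]
Let the $H_b$ have independent $N(0,1/k)$ entries. For given $I$, take $r:=k\abs I$ and $u^2:=2\abs I\log(8k)$. Let $U$ be the set on which the right-hand side of \eqref{eq:rip} is at most one. On $U$ the left-hand side is then at most $C\bigl(\sqrt L/\Gamma+\kappa^{-1}\sqrt{L/k}\bigr)$, which is at most one for suitable $\Gamma$ and $C_0$. The failure probabilities for all $I$ add up to less than one.
\end{proof}

Fix such matrices and define $Q(\xi):=\max_bw_b\abs{H_b\xi}$. The decreasing weights ensure that many blocks can be almost tied only if $Q(\xi)$ is small.

\begin{lemma}\label{lem:ties}
Let $\norm\xi_1\le1$ and $Q:=Q(\xi)$. Then
\begin{equation}\label{eq:Q}
 \tfrac12\abs\xi-2\Gamma/k\le Q\le6\abs\xi+3\Gamma/\sqrt k .
\end{equation}
The number $r$ of blocks with $w_b\abs{H_b\xi}\ge(1-\kappa)Q$ satisfies $rQ^2\le2Q^2+45\,\Gamma^2/(\kappa^2k)$.
\end{lemma}

\begin{proof}
For \eqref{eq:Q}, apply \eqref{eq:rip} to the last level and to single blocks. Now let $Q>0$, and define $r_0$ by $3\Gamma/\sqrt{kr_0}=\kappa Q$. We have to show that $r\le5r_0+2$. Let $l\ge0$ be the smallest integer with $2^l\ge r_0$. There are at most $4r_0+2$ blocks of level at most $l$, so we may assume $l<J-1$.

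Let $w$ be the weight of level $l$. Applied to this level, \eqref{eq:rip} gives $w(1-\kappa)\abs\xi\le(1+\kappa)Q$. Let $I$ be the set of counted blocks of level above $l$. If $\abs I\ge r_0$, then \eqref{eq:rip} gives
\[
 (1-\kappa)Q\le\frac{w\,(1+\kappa)}{1+20\kappa}\abs\xi+\kappa Q\le\Bigl(\frac{1+4\kappa}{1+20\kappa}+\kappa\Bigr)Q\le(1-7\kappa)Q .
\]
This is impossible, so $\abs I<r_0$.
\end{proof}

\subsection{The class and deterministic algorithms}
Let $\mathcal U$ be a $1/k$-net in the unit sphere of $\R^k$ with at most $(3k)^k$ elements. Let $X$ be the set of triples $x=(b,u,i)$ consisting of a block $b$, a vector $u\in\mathcal U$ and a copy number $i\in\{1,\dots,mk\}$. Put $\ell_x:=k^{-1/2}w_bH_b^\top u\in\R^d$. By \eqref{eq:rip}, $\abs{\ip{\ell_x}\xi}\le6k^{-1/2}\abs\xi+3\Gamma k^{-1}\norm\xi_1$. By duality,
\begin{equation}\label{eq:split}
 \ell_x=\ell_x'+\ell_x''\qquad\text{with}\qquad\abs{\ell_x'}\le6/\sqrt k,\quad\norm{\ell_x''}_\infty\le3\Gamma/k .
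\end{equation}
Put $h:=9\Gamma/k$. Let $Z$ be the set of functions $z\colon X\to\{-1,0,1\}$ with at most $m$ nonzero values. Then $\log\log\abs Z\le CL$. The domain is the disjoint union
\[
 D:=\bigl(\{\pm1\}\times\{1,\dots,d\}\bigr)\ \sqcup\ X\ \sqcup\ P,\qquad P:=[-1,1]^{d+\abs Z}\times[0,1].
\]
The class $F$ consists of all functions of the form
\begin{align*}
 f(\pm1,j)&=\pm\xi_j,\\
 f(x)&=\ip{\ell_x}\xi+\zeta(x),\qquad\zeta:=h\sum_{z\in Z}\alpha_z\,z,&&x\in X,\\
 f(v,t)&=k^{-2}\bigl(\ip v{(\xi,\alpha)}+\psi(v,t)\bigr),&&(v,t)\in P.
\end{align*}
Here $\xi\in\R^d$ and $\alpha\in\R^Z$ satisfy $\norm\xi_1\le1$ and $\norm\alpha_1\le1$, and $\psi\colon P\to[-2,2]$ has finite support. This class is convex and symmetric, and its elements satisfy $\norm f_\infty\le1$.

\begin{proposition}\label{prop:ex-det}
We have $\rho_m(F)\ge1$.
\end{proposition}

\begin{proof}
Let $m$ points of $D$ be given. By \eqref{eq:split}, each $\ell_x$ has at most $k$ coordinates of modulus above $h$. As $d>mk$, there is an index $j$ such that neither of the points $(\pm1,j)$ is given and $\abs{\ip{\ell_x}{e_j}}\le h$ for all given $x\in X$. Take $\xi:=e_j$.

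The convex hull of $Z$ contains every function $X\to[-1,1]$ with at most $m$ nonzero values. So we can choose $\alpha$ such that $f$ vanishes at the given points of $X$. Then we choose $\psi$ such that $f$ vanishes at those of $P$. This function has $f(1,j)=1$.
\end{proof}

\subsection{Randomized algorithms}
The algorithm draws $t\in[0,1]$ uniformly. Almost surely $\psi(\cdot,t)=0$, and then every linear measurement of $(\xi,\alpha)$ costs one function value. We need two tools.

The first is the \emph{Gaussian sketch}, see for example \cite{Ma91}. Let $v\in\R^r$ and $0<\tau\le1$. Measure $\ip{G_i}v$ for $O(L/\tau^2)$ independent standard Gaussian vectors $G_i$, and average the quantities $\ip{G_i}v^2$ and $\ip{G_i}vG_i$. By Bernstein's inequality this determines $\abs v$ and all coordinates of $v$ up to an error of $\tau\abs v$, except with probability $(r+1)e^{-10L}$.

The second is \emph{threshold sampling} \cite{DLT}. For $v\in\R^r$ with $\norm v_1\le1$, a \emph{sample} of $v$ is a random vector $\hat v$ with independent coordinates, where $\hat v_j=v_j/\pi_j$ with probability $\pi_j:=\min\{1,k\abs{v_j}\}$ and $\hat v_j=0$ otherwise. Then
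\begin{equation}\label{eq:sample}
 \E\hat v_j=v_j,\qquad\abs{\hat v_j-v_j}\le1/k,\qquad\operatorname{Var}\hat v_j\le\min\{\abs{v_j}/k,\,k^{-2}\}.
\end{equation}
We have to sample $\alpha$, which has exponentially many coordinates. For this we combine random rescaling, as in \cite{AKO}, with a theorem of Indyk, Price and Woodruff \cite[Lemma~3.3]{IPW}, see also \cite[Lemma~2.9]{KW}. It provides an absolute constant $C_*$ and a randomized algorithm with $O(\log\log(r+16))$ adaptive linear measurements of $y\in\R^r$. If $y_j\ne0$ and $y_j^2\ge C_*\sum_{i\ne j}y_i^2$, this algorithm returns $j$ with probability at least $\frac12$.

\begin{lemma}\label{lem:sample}
With $O(k\log k\,\log\log(r+16))$ adaptive linear measurements one can compute a vector that, with probability at least $1-k^{-2}$, coincides with a sample of $v$ and has at most $2k$ nonzero coordinates.
\end{lemma}

\begin{proof}
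Let $y_j:=v_j/U_j$ with independent $U_j$, uniformly distributed on $(0,1)$. The set $I:=\{j\colon\abs{y_j}\ge1/k\}$ has the law of the support of a sample. Both $\abs I$ and $k^2\sum_{j\notin I}y_j^2$ are sums of independent variables in $[0,1]$ and have mean at most $k$. So both are at most $2k$, except with probability $2e^{-k/3}$.

Suppose this holds. Distribute the indices at random into $Bk$ groups, with an integer $B\ge4+4C_*$, and run the cited algorithm on every group. For $j\in I$, the condition of that algorithm holds in the group of $j$ with probability at least $\frac12$, by Markov's inequality. After $O(\log k)$ repetitions all of $I$ has been found, except with probability $k^{-3}$. Finally, measure all coordinates found and keep those in $I$.
\end{proof}

The algorithm computes three candidates, using independent random numbers.
\begin{enumerate}
\item[\textbf{1.}] \emph{A large coordinate.} Sketch $\xi$ with $\tau=1/(8\sqrt k)$ and measure the $\min\{16k,d\}$ coordinates with the largest estimated modulus. Let $x_1$ be the best of the corresponding points $(\pm1,j)$.
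\item[\textbf{2.}] \emph{The best block.} Sketch every $H_b\xi$ with $\tau=\kappa/4$. Keep the blocks for which the estimate of $w_b\abs{H_b\xi}$ is at least $1-\kappa/2$ times the largest such estimate. If there are $r$ of them, sketch each again with $\tau=\frac12\sqrt{r/k}$, and select the block $b$ with the largest new weighted estimate. Measure $H_b\xi$. Let $x_2:=(b,u,i)$, where $u\in\mathcal U$ maximizes $\ip u{H_b\xi}$ and $i$ is uniformly distributed.
\item[\textbf{3.}] \emph{The perturbed points.} Sample $\alpha$, and let $Y\subset X$ be the union of the supports of the sampled $z$. Take new samples $\hat\xi$ and $\hat\alpha$. Let $x_3$ maximize $\hat f(x):=\ip{\ell_x}{\hat\xi}+h\sum_z\hat\alpha_zz(x)$ over $Y$, with $x_3:=x_1$ if $Y$ is empty.
\end{enumerate}
It evaluates $f$ at $x_1,x_2,x_3$ and returns the best point. The three stages use $O(kL)$, $O(kL^3)$ and $O(kL^2)$ function values, hence at most $n$ in total if $c_0$ is small. With ties broken by a fixed rule, all steps are Borel measurable.

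\begin{proposition}\label{prop:ex-ran}
For every $f\in F$, the expected residual is at most $C(L/k)^{3/2}$.
\end{proposition}

\begin{proof}
The residual is at most $2$, so we may ignore events of probability $O(k^{-2})$. In particular, we assume that all sketches and all applications of Lemma~\ref{lem:sample} succeed. Put $Q:=Q(\xi)$ and $V:=\max\{\norm\xi_\infty,Q/\sqrt k\}$.

\smallskip
\emph{Stages 1 and 2.} We show that
\begin{equation}\label{eq:twelve}
 \max\{f(x_1),\ip{\ell_{x_2}}\xi\}\ge V-C(L/k)^{3/2}.
\end{equation}
Suppose first that $\norm\xi_\infty\ge Q/\sqrt k+2\Gamma k^{-3/2}$. By \eqref{eq:Q} we have $\norm\xi_\infty\ge\abs\xi/(2\sqrt k)$. Every coordinate whose estimated modulus is at least that of a largest coordinate then has modulus at least $\abs\xi/(4\sqrt k)$. There are at most $16k$ such coordinates, so $f(x_1)=\norm\xi_\infty=V$.

In the other case $V\le Q/\sqrt k+2\Gamma k^{-3/2}$, and \eqref{eq:Q} gives
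\[
 \abs\xi^2\le\norm\xi_\infty\le6\abs\xi/\sqrt k+5\Gamma/k .
\]
Hence $\abs\xi$ and $Q$ are at most $C\Gamma/\sqrt k$. The $r$ blocks kept in stage~2 include a best block, and all of them satisfy $w_b\abs{H_b\xi}\ge(1-\kappa)Q$. By Lemma~\ref{lem:ties}, $Q\sqrt r\le C\Gamma/(\kappa\sqrt k)$. Therefore
\[
 \ip{\ell_{x_2}}\xi\ge\Bigl(1-\sqrt{r/k}-k^{-2}\Bigr)\frac Q{\sqrt k}\ge\frac Q{\sqrt k}-\frac{C\,\Gamma}{\kappa\,k^{3/2}},
\]
which proves \eqref{eq:twelve}. Moreover, $\sum_{x\in X}\abs{\zeta(x)}\le mh$, so the random copy number gives $\E\abs{\zeta(x_2)}\le h/k$.

\smallskip
\emph{Stage 3.} At most $m\sqrt k$ points satisfy $\abs{\zeta(x)}>h/\sqrt k$. For each of them $\sum_{z\colon z(x)\ne0}\abs{\alpha_z}>k^{-1/2}$, so it is missed by $Y$ with probability at most $e^{-\sqrt k}\le e^{-10L}$. We may thus assume that all these points belong to $Y$. Also $\abs Y\le2km$.

For fixed $x$, the difference $\hat f(x)-f(x)$ is a sum of independent centered variables. By \eqref{eq:split} and \eqref{eq:sample}, each is bounded by $Ck^{-3/2}$, and the total variance is at most
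\[
 2\abs{\ell_x'}^2k^{-2}+2\norm{\ell_x''}_\infty^2k^{-1}+h^2k^{-1}\le C\,\Gamma^2k^{-3}.
\]
The new samples are independent of $Y$. By Bernstein's inequality and a union bound, we may assume that $\abs{\hat f-f}\le CLk^{-3/2}$ on $Y$. So $f(x)\le f(x_3)+CLk^{-3/2}$ for all $x\in Y$.

\smallskip
\emph{Conclusion.} On $D\setminus Y$ we have $f\le V+h/\sqrt k+4k^{-2}$. Together with \eqref{eq:twelve}, the residual is at most $C(L/k)^{3/2}+\abs{\zeta(x_2)}$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Combine Propositions~\ref{prop:ex-det} and~\ref{prop:ex-ran} with \eqref{eq:rho} and $k\ge cn/L^3$.
\end{proof}

\subsection{The Hilbert examples}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:hilbert}]
Let $p\ge\norm\cdot_\infty$ be a norm on $\R^{2m}$ and let $D$ be its dual unit ball. The functions $\ip\cdot\xi$ with $\abs\xi\le1$ form the unit ball $F$ of a reproducing kernel Hilbert space on $D$. Their supremum is $p(\xi)$, and every linear measurement is a multiple of a function value. The orthogonal projection onto the common kernel of $m$ measurements has a diagonal entry of at least $\frac12$. Hence $\rho_m(F)\ge2^{-1/2}$.

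For $\OPT$ take $p=\norm\cdot_\infty$. A Gaussian sketch gives the error $C\sqrt{L/n}$.

For $S$ take $p(\xi)=\max\{\norm\xi_\infty,\abs\xi/\sqrt k\}$, now with $k:=\lceil c_0n/L\rceil$. If $k=1$, the error is at most one. Otherwise we run stage~1 above, which finds $\norm\xi_\infty$ exactly whenever it is the larger term and never overestimates it. The same sketch gives $\abs\xi/\sqrt k$ up to an error of $1/k$. Returning the larger of the two numbers, truncated at one, gives the error $CL/n$.
\end{proof}

\section{Open problems}\label{sec:open}

\begin{problem}
What is the maximal gain for $\OPT$ if $m=n^a$ with $1<a<2$? By Theorems~\ref{thm:lower} and~\ref{thm:trade}, its exponent lies between $3/2$ and $(5-a)/2$.
\end{problem}

\begin{problem}
Does some polynomial oversampling reduce the exponent for $S$ to $3/2$? For $m\ge n^{3/2}$ it lies between $3/2$, by \cite[Theorem~1.2]{Kr26}, and $7/4$. The term $n^{-1/2}$ in Proposition~\ref{prop:main}(a) cannot be removed, as the Euclidean norm shows.
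\end{problem}

\begin{problem}
Does Theorem~\ref{thm:lower} remain true if the deterministic algorithm may use arbitrary linear measurements?
\end{problem}

\end{document}
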